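\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{A Square-Root Law for the Trajectories\\ of Stochastic Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

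\begin{document}
\maketitle

\begin{abstract}
We determine how small the long-term fluctuations of a stochastic gradient algorithm can be at the points where it evaluates gradients. For stochastic gradient descent, their variance can exceed that of the empirical risk minimizer by a factor of the order of the condition number $\kappa$. We show that the optimal dimension-free factor lies between $\sqrt\kappa/4$ and $\sqrt\kappa$. A momentum recursion attains $\sqrt\kappa$, both in finite time and in a functional central limit theorem that covers non-smooth losses. Conversely, no algorithm does better than $\sqrt\kappa/4$, whatever its memory or computing power, even on quadratic objectives with additive Gaussian noise. The lower bound persists for a number of steps that is exponential in the dimension, and this is sharp. The classical efficiency of adaptive stochastic approximation therefore takes exponentially long to appear.
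\end{abstract}

\section{Introduction}

\subsection{Framework}

Let $\Phi(\theta)=\E[\phi(X,\theta)]$, $\theta\in\R^d$, where the loss $\phi$ is convex in $\theta$ and integrable for each $\theta$. Let $g(X,\theta)$ be a measurable subgradient of $\phi(X,\cdot)$ at $\theta$, so that $G(\theta)=\E[g(X,\theta)]$ is a subgradient of $\Phi$. The data $X_1,X_2,\ldots$ are independent copies of $X$. By an \emph{algorithm} we mean any measurable rule that produces a trajectory $\theta_0,\theta_1,\ldots$, in which $\theta_n$ is a function of an independent random seed and of the observations
\[
G_k=g(X_k,\theta_{k-1})=G(\theta_{k-1})+\varepsilon_k,\qquad k=1,\ldots,n.
\]
Stochastic gradient descent (SGD) is the rule $\theta_n=\theta_{n-1}-t_nG_n$.

Let $\theta^*$ be the minimizer of $\Phi$, let $H$ be the Hessian at $\theta^*$, and let $\Gamma$ be the covariance matrix of $g(X,\theta^*)$. Suppose that the spectrum of $H$ lies in $[\mu,L]$, with $\mu>0$, and write $\kappa=L/\mu$. Flamand and Brunel \cite{FB} prove a functional central limit theorem for the trajectory of SGD with $t_n=\delta/n$ and $\delta>1/\mu$. They compare the resulting asymptotic covariance $\Sigma_{\rm SGD}$ with that of the empirical risk minimizer, $\Delta=H^{-1}\Gamma H^{-1}$, and obtain
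\begin{equation}\label{eq:FB}
\|\Sigma_{\rm SGD}-\Delta\|_\op\le\frac{(\delta L-1)^2}{2\delta L-1}\,\|\Delta\|_\op .
\end{equation}
The factor on the right is at least of order $\kappa$ when $\kappa$ is large. We ask how much of this loss is due to SGD, and how much of it every trajectory must suffer.

Polyak--Ruppert averaging does not answer this question. It computes an efficient estimator on the side, while the points at which gradients are observed fluctuate on a scale larger than $n^{-1/2}$. These points matter whenever they are actions, such as doses, prices or control inputs, and feedback is available only for the action taken. We measure a trajectory by its cumulative squared gradient and by its regret,
\[
\cS_n=\sum_{k=0}^{n-1}\|G(\theta_k)\|^2,\qquad
\cR_n=\sum_{k=0}^{n-1}\big(\Phi(\theta_k)-\Phi(\theta^*)\big).
\]
The benchmark is as follows. For a quadratic objective with additive noise and \emph{known} Hessian, the recursion $\theta_n=\theta_{n-1}-H^{-1}G_n/n$ follows the empirical risk minimizer exactly. With $\sigma^2=\Tr\Gamma$, it gives
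\begin{equation}\label{eq:benchmark}
\E[\cS_n]\sim\sigma^2\log n,\qquad \E[\cR_n]\sim\tfrac12\Tr(H^{-1}\Gamma)\log n .
\end{equation}

\subsection{Contributions}

We show that not knowing $H$ multiplies \eqref{eq:benchmark} by a factor of order $\sqrt\kappa$.

Our main result is the lower bound, Theorem~\ref{thm:main}. For every algorithm, there is a quadratic objective with additive Gaussian noise on which, with high probability,
\[
\cS_n\ge(1-\eta)\,\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}\,\sigma^2\log n .
\]
Here $\eta>0$ is arbitrary, and $n$ may range from a power of $\kappa$ up to $\exp(c\,d/\kappa^{5/2})$, where $c>0$ depends only on $\eta$. For fixed $\kappa$, a horizon exponential in $d$ is the longest for which this can hold (Proposition~\ref{prop:newton}).

A momentum recursion that stores two vectors matches the lower bound within a factor of $4$. It satisfies $\E[\cS_n]\le\sqrt\kappa\,\sigma^2\log n+O(1)$ on every smooth, strongly convex objective, in every dimension (Theorem~\ref{thm:upper}). Under local assumptions of the kind used in \cite{FB}, it also satisfies a functional central limit theorem, and the factor in \eqref{eq:FB} becomes $\sqrt\kappa-1$ (Theorem~\ref{thm:fclt} and Proposition~\ref{prop:variance}). No deterministic choice of step-sizes brings SGD below order $\kappa$ (Proposition~\ref{prop:sgd}).

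\subsection{Related work}

Central limit theorems for the Robbins--Monro procedure \cite{RM} go back to \cite{Chung,Fabian}; see \cite{KY} for diffusion limits and \cite{PJ} for averaging. Lai and Robbins \cite{LR} studied the cumulative cost of the trajectory in dimension one. They showed that the benchmark is attained by estimating the slope along the way, and Wei \cite{Wei} extended this to several dimensions. These results let $n\to\infty$ with $d$ fixed. Theorem~\ref{thm:main} shows that no algorithm achieves their conclusion uniformly before exponential time. In online convex optimization, the worst-case regret for strongly convex losses is of order $\mu^{-1}\log n$ times the squared bound on the gradients \cite{HK}. That rate does not describe the ratio between the regret and the benchmark \eqref{eq:benchmark} of the problem at hand. For least squares, Ge, Kakade, Kidambi and Netrapalli \cite{GKKN} proved that the last iterate of SGD loses a factor $\kappa/\log\kappa$ infinitely often. Proposition~\ref{prop:sgd} is a cumulative counterpart of their result.

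Acceleration is usually seen as a way of forgetting the initial condition faster, with no gain in the statistical term \cite{GL}. With a fixed momentum parameter, the leading covariance is that of SGD, both for the last iterate \cite{LZW} and for the average \cite{SDDG}. The form of our recursion is not new. It is a member of the schedule-free family of Defazio et al.\ \cite{Defazio}, whose convexity argument we borrow to prove consistency. The energy in the proof of Theorem~\ref{thm:upper} is the standard one for Nesterov's method \cite{WRJ}, and the use of a gradient correction to control sums of squared gradients appears in \cite{SDJS}. To our knowledge, the tuning used here and the resulting gain from $\kappa$ to $\sqrt\kappa$ in the stochastic term are new.

With exact gradients, minimizing a quadratic to accuracy $\epsilon$ takes of order $\sqrt\kappa\log(1/\epsilon)$ queries \cite{NY}. For randomized algorithms, this was approached through random matrices in \cite{Sim,BHSW} and established in \cite{DEM,Shamir}. These bounds count queries, and they need a dimension larger than the number of queries. In our setting there may be exponentially more queries than dimensions, and only their total signal energy $\cS_n$ is limited. Like \cite{Sim}, we draw the Hessian from a shifted Gaussian ensemble. We then follow its posterior law in continuous time, in the spirit of stochastic localization \cite{Eldan}. We shift the posterior mean so that the leading drift of its inverse cancels, a device familiar from the method of characteristics for random matrices \cite{vSW}.

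\section{Main results}

Fix $0<\mu\le L$ and set
\[
\kappa=\frac L\mu,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad a=\frac1{\sqrt{\mu L}},\qquad h_n=\frac1{n+4\kappa}.
\]
We write $F=\Phi-\Phi(\theta^*)$ and $\cF_n=\sigma(X_1,\ldots,X_n)$. Inequalities between symmetric matrices refer to the positive semi-definite order. Starting from a fixed $u_0=\theta_0$, consider
\begin{equation}\label{eq:algo}
\begin{cases}
\theta_n=\theta_{n-1}+h_n(u_{n-1}-\theta_{n-1})-h_n\,a\,G_n,\\
u_n=u_{n-1}+h_n(\theta_{n-1}-u_{n-1})-h_n\,\mu^{-1}G_n .
\end{cases}
\end{equation}
This recursion interpolates between an SGD sequence and its weighted running average. Indeed, let $\delta=(a+\mu^{-1})/2$ and $z_0=\bar z_0=\theta_0$. Since $(1-\rho)\delta=a$, an induction shows that \eqref{eq:algo} is equivalent to
\begin{equation}\label{eq:SF}
z_n=z_{n-1}-\delta h_nG_n,\qquad \bar z_n=(1-2h_n)\bar z_{n-1}+2h_nz_{n-1},\qquad \theta_n=(1-\rho)z_n+\rho\bar z_n,
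\end{equation}
with $u_n=2z_n-\theta_n$. We use the following assumptions.

\begin{assumption}\label{ass:noise}
For all $\theta\in\R^d$, $\E[\|g(X,\theta)-G(\theta)\|^2]\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{ass:global}
The function $\Phi$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}

For asymptotic statements, a local condition replaces Assumption~\ref{ass:global}.

\begin{assumption}\label{ass:local}
The minimizer $\theta^*$ is unique, and $G(\theta)=H(\theta-\theta^*)+o(\|\theta-\theta^*\|)$ as $\theta\to\theta^*$, for a symmetric matrix $H$ with $\mu I\le H\le LI$. Moreover, $\|G(\theta)\|\le L'\|\theta-\theta^*\|$ for some $L'$ and all $\theta\in\R^d$.
\end{assumption}

This requires neither a smooth loss nor global strong convexity. It covers, for instance, the geometric median when $\Phi$ has a positive definite Hessian at $\theta^*$. We begin with the finite-time bound.

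\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:noise} and \ref{ass:global}, the recursion \eqref{eq:algo} satisfies, for all $n\ge1$,
\[
\E[\cS_n]\le\sqrt\kappa\,\sigma^2\log\Big(1+\frac n{4\kappa}\Big)+\sigma^2+16\sqrt\kappa\,L\,F(\theta_0).
\]
If $\Phi$ is quadratic and the $\varepsilon_k$ are i.i.d.\ with covariance $\Gamma$, then also
\[
\E[\cR_n]\le\frac12\Tr(H^{-1}\Gamma)\Big(\sqrt\kappa\log\Big(1+\frac n{4\kappa}\Big)+1\Big)+4\sqrt\kappa\,L\|\theta_0-\theta^*\|^2 .
\]
\end{theorem}

\begin{proof}
Let $V_n=F(\theta_n)+\frac\mu2\|u_n-\theta^*\|^2$. Fix $n$ and abbreviate $h=h_n$, $\gamma=G(\theta_{n-1})$ and $v=u_{n-1}-\theta_{n-1}$. Smoothness and the identity $La^2=1/\mu$ give
\begin{align*}
\E[V_n|\cF_{n-1}]\le V_{n-1}&+h\big[\gamma^\top(v-a\gamma)-(u_{n-1}-\theta^*)^\top(\mu v+\gamma)\big]\\
&+\frac{h^2}2\big[L\|v-a\gamma\|^2+\mu\|v+\gamma/\mu\|^2\big]+\frac{h^2\sigma^2}\mu .
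\end{align*}
The first bracket equals
\[
-\gamma^\top(\theta_{n-1}-\theta^*)+\frac\mu2\big(\|\theta_{n-1}-\theta^*\|^2-\|u_{n-1}-\theta^*\|^2-\|v\|^2\big)-a\|\gamma\|^2 ,
\]
which is at most $-V_{n-1}-\frac\mu2\|v\|^2-a\|\gamma\|^2$ by strong convexity. The second bracket is at most $4L\|v\|^2+4\|\gamma\|^2/\mu$. Since $h\le1/(4\kappa)$, the terms in $\|v\|^2$ have a non-positive sum, and so
\begin{equation}\label{eq:onestep}
\E[V_n|\cF_{n-1}]\le(1-h)V_{n-1}-ah(1-2\sqrt\kappa\,h)\|\gamma\|^2+h^2\sigma^2/\mu .
\end{equation}
Multiply \eqref{eq:onestep} by $\pi_n=h_n^{-1}+4\sqrt\kappa$. We have $\pi_n(1-h)\le\pi_{n-1}$. With $x=2\sqrt\kappa\,h\le1/2$, we also have $\pi_nh(1-x)=(1+2x)(1-x)\ge1$. Summation yields
\[
a\,\E[\cS_n]\le\pi_0V_0+\frac{\sigma^2}\mu\sum_{k=1}^n\big(h_k+4\sqrt\kappa\,h_k^2\big)
\le\pi_0V_0+\frac{\sigma^2}\mu\Big(\log\Big(1+\frac n{4\kappa}\Big)+\frac1{\sqrt\kappa}\Big).
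\]
The first claim follows from $a^{-1}=\mu\sqrt\kappa$, $\pi_0\le8\kappa$ and $V_0\le2F(\theta_0)$. In the quadratic case, \eqref{eq:algo} decouples in an eigenbasis of $H$. Apply the first claim to each coordinate, divide by twice the corresponding eigenvalue, and sum.
\end{proof}

We next describe the limiting trajectory. Let $\zeta_k=(\theta_k-\theta^*,u_k-\theta^*)\in\R^{2d}$. Let $Y^n$ be the piecewise linear process that takes the value $k\zeta_k/\sqrt n$ at time $k/n$, and set
\[
J=\begin{pmatrix}I+aH&-I\\ \mu^{-1}H-I&I\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}aI\\ \mu^{-1}I\end{pmatrix}.
\]

\begin{theorem}\label{thm:fclt}
Under Assumptions~\ref{ass:noise} and \ref{ass:local}, the iterates \eqref{eq:algo} converge to $\theta^*$ almost surely. Moreover, $Y^n$ converges in distribution, for uniform convergence on compact subsets of $[0,\infty)$, to
\[
Y_t=\int_0^t(s/t)^{J-I}\Lambda\Gamma^{1/2}\,\diff B_s,
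\]
where $B$ is a standard Brownian motion in $\R^d$. In particular, $\sqrt n(\theta_n-\theta^*)$ converges in distribution to $\mathcal N_d(0,\Sigma)$, where $\Sigma$ is the covariance of the first $d$ coordinates of $Y_1$.
\end{theorem}

\begin{proposition}\label{prop:variance}
The matrix $\Sigma-\Delta$ is positive semi-definite, and
\[
\|\Sigma-\Delta\|_\op\le(\sqrt\kappa-1)\|\Delta\|_\op,\qquad
\Tr(H^p\Sigma)\le\sqrt\kappa\,\Tr(H^p\Delta)\quad\text{for all }p\in\R .
\]
\end{proposition}

Both results are proved in the appendix. The values $p=0,1,2$ correspond to the squared error, the excess risk and the squared gradient.

We turn to the lower bound. Let $\cQ=\cQ(d,\mu,L,\sigma)$ be the class of problems such that
\[
\Phi(\theta)=\tfrac12\theta^\top H\theta+b^\top\theta,\qquad \mu I\le H\le LI,\qquad F(0)\le20\,\sigma^2/L,
\]
and such that the $\varepsilon_k$ are i.i.d.\ $\mathcal N_d(0,\sigma^2I/d)$. These problems satisfy all three assumptions. Algorithms may depend on $n,d,\mu,L$ and $\sigma$.

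\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$, there is a constant $C_0$ with the following property. Suppose that
\begin{equation}\label{eq:range}
\kappa\ge4,\qquad n\ge\kappa^{C_0},\qquad d\ge C_0\,\kappa^{5/2}\log n .
\end{equation}
Then, for every algorithm, there is a problem in $\cQ$ with $\Tr(H^{-1})\le80\,d/L$ on which
\[
P\left(\cS_n\ge(1-\eta)\,\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}\,\sigma^2\log n\right)\ge1-\eta .
\]
\end{theorem}

\begin{remark}
In $\cQ$ we have $\|G(0)\|^2\le40\sigma^2$, so the gradient at the origin is already of the size of the noise. The lower bound is thus a statement about long-term fluctuations, and owes nothing to a distant starting point. Its constant equals $1/(1-\rho^2)$.
\end{remark}

The proof takes three steps. We draw the objective at random, compute its posterior law, and show that the remaining uncertainty decays slowly.

We may assume that $\eta\le1/10$, and it suffices to prove the theorem with $5\eta$ in place of $\eta$. Below, $C$ denotes constants that depend only on $\eta$, and $C_0$ is taken large compared with all of them. Set $D=d+1$ and
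\[
\iota=\frac{\eta(1-\rho)}{10},\quad m=\rho-3\iota,\quad \nu=m+\frac1m,\quad \beta=\iota(1-\rho),\quad r=\frac{(1-3\eta)\log n}{1-\rho^2},
\]
as well as $\mu_0=\nu-2-\beta$ and $L_0=\nu+2+\beta$. Since $\rho\ge1/3$ and $1-\rho\ge\kappa^{-1/2}$, we have
\begin{equation}\label{eq:params}
m\ge0.3,\quad L_0\le6,\quad 1-m^2\le(1+\eta)(1-\rho^2),\quad 1\le r\le\sqrt\kappa\log n,\quad D\ge C_0\kappa^2r .
\end{equation}
The derivative of $x+1/x$ is at most $-(1-\rho)$ on $(0,\rho]$. Hence $\nu=\rho+1/\rho+\beta'$ with $\beta'\ge3\beta$. Now $\rho+1/\rho+2=\kappa(\rho+1/\rho-2)$ and $\beta'+\beta\le\kappa(\beta'-\beta)$, so that
\begin{equation}\label{eq:params2}
L_0\le\kappa\mu_0,\qquad \mu_0\ge(1-\rho)^2\ge1/\kappa .
\end{equation}
Multiplying the queries and the gradients by constants leaves $\kappa$, $\cS_n/\sigma^2$, $LF(0)/\sigma^2$ and $L\Tr(H^{-1})$ unchanged. We may therefore assume that $L=L_0$ and $\sigma^2=d/D$.

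Index the coordinates of $\R^D$ by $0,\ldots,d$. Let $e_0$ be the first basis vector, and let $\Pi:\R^D\to\R^d$ delete coordinate $0$. By a \emph{GOE matrix} we mean a symmetric $D\times D$ matrix $W$ with density proportional to $\exp(-\frac D4\Tr W^2)$; its off-diagonal entries have variance $1/D$. For such a $W$, define $H$ and $b$ by
\[
M=\nu I+W=\begin{pmatrix}M_{00}&b^\top\\ b&H\end{pmatrix},
\qquad\text{so that}\qquad G(\theta)=\Pi M\binom1\theta .
\]
Let $\cG=\{\|W\|_\op\le2+\beta\}$. By \cite[Theorem II.11]{DS} and \eqref{eq:params},
\[
P(\cG^c)\le2e^{-D\beta^2/4}\le\eta/15 .
\]
On $\cG$ we have $\mu_0I\le M\le L_0I$. Taking a Schur complement gives $2F(0)=b^\top H^{-1}b<M_{00}\le L_0$. By \eqref{eq:params} and \eqref{eq:params2}, the problem then belongs to $\cQ$.

Given a positive definite $H$, the Gaussian quadratic form $b^\top H^{-1}b$ exceeds half of its mean $\Tr(H^{-1})/D$ with probability at least $1/12$, by the Paley--Zygmund inequality. It follows that $P(H>0,\ \Tr(H^{-1})>2L_0D)\le12P(\cG^c)$. Since $2L_0D\le80d/L_0$, we conclude that
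\begin{equation}\label{eq:admissible}
P\big(\text{the problem is in $\cQ$ and }\Tr(H^{-1})\le80d/L\big)\ge1-13P(\cG^c).
\end{equation}

Fix an algorithm. We realize its observations as noisier versions of a continuous-time signal, chosen so that the posterior law of $M$ stays simple. Take a standard Brownian motion $B$ in $\R^D$ and standard Gaussian vectors $\xi_1,\xi_2,\ldots$ in $\R^d$. These objects, $M$ and the seed are independent. For $k=0,1,\ldots$ in turn, put $x_t=(1,\theta_k)$ on $[k,k+1)$ and define
\[
Q_t=\Big(I+\int_0^tx_sx_s^\top\diff s\Big)^{-1},\qquad
O_t=\int_0^tMx_s\,\diff s+D^{-1/2}\int_0^tQ_s^{1/2}\diff B_s .
\]
The algorithm computes $\theta_{k+1}$ after receiving
\[
G_{k+1}=\Pi(O_{k+1}-O_k)+D^{-1/2}\Big(I-\int_k^{k+1}\Pi Q_t\Pi^\top\diff t\Big)^{1/2}\xi_{k+1}.
\]
Note that $0<Q_t\le I$, and that $(Q_t)_{k\le t\le k+1}$ is determined by $\theta_0,\ldots,\theta_k$. Given $M$ and the past, $G_{k+1}-G(\theta_k)$ therefore has law $\mathcal N_d(0,I/D)$. So, given $M$, the trajectory has exactly the required law.

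Let $\cH_t$ be generated by the seed, all the $\xi_k$, and $(O_s)_{s\le t}$. Define
\[
\bar M_t=\E[M|\cH_t],\qquad w_t=Q_tx_t,\qquad \alpha_t=x_t^\top Q_tx_t,\qquad \ell_t=\int_0^t\alpha_s\,\diff s=\log\det Q_t^{-1}.
\]
The process $\ell_t$ measures the information collected so far. It satisfies $\Tr(I-Q_t)\le\ell_t$.

\begin{proposition}\label{prop:posterior}
Given $\cH_t$, the matrix $M$ has the law of $\bar M_t+Q_t^{1/2}W'Q_t^{1/2}$, where $W'$ is an independent GOE matrix. Moreover, for a standard $(\cH_t)$-Brownian motion $\tilde B$,
\begin{equation}\label{eq:filter}
\diff\bar M_t=\diff N_t\,w_t^\top+w_t\,\diff N_t^\top,\qquad
\diff N_t=D^{-1/2}Q_t^{1/2}\diff\tilde B_t,\qquad
\diff Q_t=-w_tw_t^\top\diff t .
\end{equation}
\end{proposition}

\begin{proof}
Apply the Cameron--Martin formula and Bayes' rule on each interval $[k,k+1]$. The posterior density is proportional to
\[
\exp\Big(-\frac D4\Tr\big((M-\nu I)^2\big)+D\int_0^tx_s^\top MQ_s^{-1}\diff O_s-\frac D2\int_0^tx_s^\top MQ_s^{-1}Mx_s\,\diff s\Big).
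\]
Since $\frac{\diff}{\diff s}\Tr(Q_s^{-1}MQ_s^{-1}M)=2x_s^\top MQ_s^{-1}Mx_s$, the exponent equals, up to a term free of $M$,
\[
-\frac D4\Tr(Q_t^{-1}MQ_t^{-1}M)+\frac D2\Tr(M\Xi_t),\qquad
\Xi_t=\nu I+\int_0^t\big(Q_s^{-1}\diff O_s\,x_s^\top+x_s\,\diff O_s^\top Q_s^{-1}\big).
\]
Completing the square proves the first claim, with $\bar M_t=Q_t\Xi_tQ_t$. The equation for $Q_t$ follows from its definition. Differentiating $Q_t\Xi_tQ_t$ gives the equation for $\bar M_t$, with $N_t=O_t-\int_0^t\bar M_sx_s\diff s$. This innovation process is a continuous $(\cH_t)$-local martingale with bracket $D^{-1}\int_0^tQ_s\diff s$. L\'evy's characterization provides $\tilde B$.
\end{proof}

We follow the posterior for as long as it stays close to the prior. Consider the continuous processes
\[
Z_t=\|\bar M_t-\nu I\|_F^2+\big(\Tr(\bar M_t-\nu I)\big)^2,\qquad p_t=P(\cG^c|\cH_t),
\]
where $\|\cdot\|_F$ is the Frobenius norm, and the stopping time
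\[
T=n\wedge\inf\{t\ge0:\ \ell_t\ge r\ \text{ or }\ Z_t\ge3r/\eta\ \text{ or }\ p_t\ge1/2\}.
\]
By \eqref{eq:filter}, the drift of $Z_t$ is $(2\|w_t\|^2\Tr Q_t+6w_t^\top Q_tw_t)/D\le3\alpha_t$. Localization and Fatou's lemma give $\E[Z_T]\le3r$. Also, $p_t$ is a bounded martingale. Markov's inequality now gives
\begin{equation}\label{eq:exit}
P(\ell_T=r\ \text{ or }\ T=n)\ge1-\eta-2P(\cG^c).
\end{equation}

The central object of the proof is the shifted posterior mean
\[
A_t=\bar M_t-mQ_t .
\]
The next lemma, proved in the appendix, controls its inverse up to time $T$.

\begin{lemma}\label{lem:static}
For all $t\le T$,
\[
A_t\ge\kappa^{-1}I+3\iota\,Q_t\qquad\text{and}\qquad\Big|\frac1D\Tr(A_t^{-1}Q_t)-m\Big|\le\frac{C\kappa r}D .
\]
\end{lemma}

For $t\le T$, set
\[
v_t=A_t^{-1}e_0,\qquad q_t=v_t^\top Q_tv_t .
\]
Since $(1,\theta^*)$ is proportional to $M^{-1}e_0$, one may think of $v_t$ as the current best guess of the minimizer, and of $q_t$ as the posterior variance of the gradient there. An observation reduces this variance. It also moves the best guess into an unexplored direction, which restores a fraction $m^2$ of what was removed. The following proposition makes this precise, and is the source of the factor $\sqrt\kappa$.

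\begin{proposition}\label{prop:potential}
With probability at least $1-\eta$, for all $t\le T$,
\[
q_t\ge\frac1{40}\exp\big(-(1+2\eta)(1-\rho^2)\,\ell_t\big).
\]
\end{proposition}

\begin{proof}
We work on $[0,T]$ and omit the time index. Let $R=A^{-1}$. By \eqref{eq:filter},
\[
\diff A=\diff N\,w^\top+w\,\diff N^\top+m\,ww^\top\diff t .
\]
It\^o's formula reads $\diff R=-R\,\diff A\,R+R\,\diff A\,R\,\diff A\,R$, where
\[
\diff A\,R\,\diff A=\frac1D\Big[\Tr(RQ)\,ww^\top+QRww^\top+ww^\top RQ+(w^\top Rw)\,Q\Big]\diff t .
\]
Put $K=Q^{1/2}RQ^{1/2}$, $\tau=\Tr(K)/D$, $f=Q^{1/2}x$ and $y=Q^{1/2}v$. Then $\|f\|^2=\alpha$ and $\|y\|^2=q$. From $\diff v=\diff R\,e_0$ we obtain
\begin{align*}
Q^{1/2}\diff v={}&-D^{-1/2}\big[(f^\top y)K+Kfy^\top\big]\diff\tilde B+(\tau-m)(f^\top y)Kf\,\diff t\\
&+D^{-1}\big[(f^\top y)K^2f+(f^\top Ky)Kf+(f^\top Kf)Ky\big]\diff t .
\end{align*}
Consequently,
\[
\diff q=-(f^\top y)^2\diff t+2y^\top Q^{1/2}\diff v+\frac1D\big\|(f^\top y)K+Kfy^\top\big\|_F^2\,\diff t .
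\]
The squared Frobenius norm is at least $(f^\top y)^2\Tr(K^2)-2\|K\|_\op^2\alpha q$, and $\Tr(K^2)\ge D\tau^2$. The drift of $q$ is therefore at least
\[
-(1-\tau^2)(f^\top y)^2-\Big(2|\tau-m|\,\|K\|_\op+\frac{8\|K\|_\op^2}D\Big)\alpha q .
\]
The bracket of $q$ grows at rate at most $16\|K\|_\op^2\alpha q^2/D$. We now use $(f^\top y)^2\le\alpha q$ and $1-\tau^2\le1-m^2+2|\tau-m|$. Since $q>0$, It\^o's formula gives
\begin{equation}\label{eq:logq}
\diff\log q\ge\diff\mathcal M-\Big(1-m^2+2|\tau-m|\,(1+\|K\|_\op)+\frac{16\|K\|_\op^2}D\Big)\alpha\,\diff t ,
\end{equation}
where $\mathcal M$ is a local martingale with $\mathcal M_0=0$ and $\diff\langle\mathcal M\rangle\le16\|K\|_\op^2\,\alpha\,\diff t/D$.

Lemma~\ref{lem:static} yields $\|K\|_\op\le1/(3\iota)\le C\sqrt\kappa$ and $|\tau-m|\le C\kappa r/D$. By \eqref{eq:params} and $1-\rho^2\ge\kappa^{-1/2}$, the coefficient of $\alpha\,\diff t$ in parentheses in \eqref{eq:logq} is at most
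\[
(1+\eta)(1-\rho^2)+C\kappa^{3/2}r/D\le(1+2\eta)(1-\rho^2).
\]
Furthermore, $\langle\mathcal M\rangle_T\le C\kappa r/D\le\eta$. By Doob's inequality, $\inf_{t\le T}\mathcal M_t\ge-1$ with probability at least $1-\eta$. Finally, $A_0=I/m$, so $q_0=m^2\ge e/40$.
\end{proof}

It remains to convert this into a bound on the cost. Either the algorithm pays for $r$ units of information, or it remains too uncertain to make its gradients small.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_k=\E[\|G(\theta_k)\|^2|\cH_k]$, and consider an integer $k<n$ on the event $\{k\le T\}\in\cH_k$. By Proposition~\ref{prop:posterior}, $G(\theta_k)=\Pi Mx_k$ is conditionally Gaussian, with mean $\Pi\bar M_kx_k$ and covariance $\Pi(\alpha_kQ_k+w_kw_k^\top)\Pi^\top/D$. This covariance has trace at least $\alpha_k(d-r)/D$ and operator norm at most $2\alpha_k/D$. Hence
\begin{equation}\label{eq:ck}
c_k\ge\|\Pi\bar M_kx_k\|^2+(1-\eta)\alpha_k>0,\qquad
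\operatorname{Var}\big(\|G(\theta_k)\|^2\,\big|\,\cH_k\big)\le\frac{8\alpha_kc_k}D\le\frac{16c_k^2}D .
\end{equation}

We next compare $c_k$ with $q_k$. The number $e_0^\top v_k$ lies in $(0,\kappa]$ by Lemma~\ref{lem:static}. Let $\hat x=v_k/(e_0^\top v_k)$. Then $\Pi A_k\hat x=0$, and coordinate $0$ of $x_k-\hat x$ vanishes. Thus
\[
\kappa^{-1}\|x_k-\hat x\|^2\le(x_k-\hat x)^\top A_k(x_k-\hat x)\le\|x_k-\hat x\|\,\|\Pi A_kx_k\| .
\]
By \eqref{eq:ck}, $\|\Pi A_kx_k\|\le\|\Pi\bar M_kx_k\|+\sqrt{\alpha_k}\le3\sqrt{c_k}$. It follows that
\begin{equation}\label{eq:qc}
\sqrt{q_k}\le\kappa\|Q_k^{1/2}\hat x\|\le\kappa\big(\sqrt{\alpha_k}+3\kappa\sqrt{c_k}\big)\le5\kappa^2\sqrt{c_k}.
\end{equation}

We claim that on the intersection of the events in \eqref{eq:exit} and Proposition~\ref{prop:potential},
\begin{equation}\label{eq:sumc}
\sum_{k<n}c_k\one_{k\le T}\ge(1-\eta)r .
\end{equation}
If $\ell_T=r$, this follows from \eqref{eq:ck}, because $\alpha_t\le\alpha_k$ on $[k,k+1)$. If $T=n$, then $\ell_k\le r$ for all $k<n$. Since $(1+2\eta)(1-3\eta)\le1-\eta$, we get $q_k\ge n^{\eta-1}/40$. By \eqref{eq:qc}, the sum is then at least $n^\eta/(1000\kappa^4)$. This exceeds $\sqrt\kappa\log n\ge r$, because $n\ge\kappa^{C_0}$ and $\kappa\ge4$.

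Finally, we pass from $c_k$ to the realized cost. Define $\cH_k$-measurable weights recursively by $\tilde c_k=\one_{k\le T}\min(c_k,\,r-\sum_{j<k}\tilde c_j)$. Their sum over $k<n$ is the minimum of $r$ and the left side of \eqref{eq:sumc}. Moreover,
\[
\cS_n\ge\sum_{k<n}\tilde c_k-\sum_{k<n}\tilde c_k\left|\frac{\|G(\theta_k)\|^2}{c_k}-1\right| .
\]
By \eqref{eq:ck}, the last sum has mean at most $4r/\sqrt D$. It therefore exceeds $\eta r$ with probability at most $\eta$.

Altogether, with probability at least $1-3\eta-15P(\cG^c)\ge1-4\eta$, the event in \eqref{eq:admissible} holds and
\[
\cS_n\ge(1-2\eta)r\ge\frac{1-5\eta}{1-\rho^2}\,\sigma^2\log n .
\]
By Fubini's theorem, some value of $M$ in the event \eqref{eq:admissible} has the property that this inequality holds with conditional probability at least $1-4\eta$.
\end{proof}

Combining Theorems~\ref{thm:upper} and \ref{thm:main}, and using $\cR_n\ge\cS_n/(2L)$, we obtain the square-root law.

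\begin{corollary}\label{cor:minimax}
Under \eqref{eq:range},
\[
\frac{(1-\eta)^2}4\sqrt\kappa\,\sigma^2\log n\ \le\ \inf_{\text{algorithms}}\ \sup_{\cQ}\ \E[\cS_n]\ \le\ \sqrt\kappa\,\sigma^2(\log n+321).
\]
Moreover, every algorithm has $\E[\cR_n]\ge\frac{(1-\eta)^2}{640}\sqrt\kappa\,\Tr(H^{-1}\Gamma)\log n$ on some problem in $\cQ$.
\end{corollary}

Thus the coefficient of $\log n$ is of optimal order in both parts of Theorem~\ref{thm:upper}. Two complements, proved in the appendix, finish the picture. The first shows that step-sizes alone cannot achieve this order. It applies in particular to the trajectory that underlies Polyak--Ruppert averaging.

\begin{proposition}\label{prop:sgd}
Let $d\ge2$ and $\kappa\ge4$. There is a problem in $\cQ$ on which SGD, started at $0$ and run with any deterministic real step-sizes, satisfies $\E[\cS_n]\ge\kappa\,\sigma^2\log(n)/108$ for all $n\ge\kappa^6$.
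\end{proposition}

The second is a finite-time form of the classical strategy of \cite{LR,Wei}, which learns the Hessian.

\begin{proposition}\label{prop:newton}
Let $\eta\in(0,1)$. There are a constant $C$, depending only on $\eta$, and an algorithm with the following property. On every problem in $\cQ$, there is an event $\mathcal A$ of probability at least $1-\eta$ such that
\[
\E[\cS_n\one_{\mathcal A}]\le(1+\eta)\sigma^2\log n+C\kappa^2\sigma^2d\qquad\text{for all }n\ge1.
\]
\end{proposition}

The factor $\sqrt\kappa$ is therefore unavoidable for large $n$ with $\log n\le d/(C_0\kappa^{5/2})$, and it disappears once $\log n$ is much larger than $\kappa^2d$.

\section{Conclusion}

When gradients are observed only along the trajectory, the price of not knowing the Hessian is of order $\sqrt\kappa$. Of the factor $\kappa$ lost by SGD in \cite{FB}, one square root is removed by feeding a running average back into the iterates with weight $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. No algorithm removes the other before a time exponential in the dimension.

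We have not determined the exact constant in Corollary~\ref{cor:minimax}. Nor do we know the power of $\kappa$ that governs the transition between Theorem~\ref{thm:main} and Proposition~\ref{prop:newton}. Finally, the recursion \eqref{eq:algo} uses $\mu$ and $L$, and it would be useful to attain the same bound without them.

\appendix

\section{Intermediate lemmas}

The first lemma is a version of Chung's lemma \cite{Chung}.

\begin{lemma}\label{lem:chung}
Let $c,K>0$. If the real numbers $y_n\ge0$ satisfy $y_n\le(1-(1+c)h_n)y_{n-1}+Kh_n^2$ for all large $n$, then $\limsup_ny_n/h_n\le K/c$.
\end{lemma}

\begin{proof}
The sequence $\tilde y_n=y_n/h_n-K/c$ satisfies $\tilde y_n\le(1-ch_{n-1})\tilde y_{n-1}$ for large $n$, and $\sum_nh_n=\infty$.
\end{proof}

\begin{lemma}\label{lem:L2}
Under Assumptions~\ref{ass:noise} and \ref{ass:local}, $g(X,\theta)\to g(X,\theta^*)$ in $L^2$ as $\theta\to\theta^*$.
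\end{lemma}

\begin{proof}
Since $0\le F(\theta)\le L'\|\theta-\theta^*\|^2$, the function $\Phi$ is differentiable at $\theta^*$. For each basis vector $e_i$, the sum of the directional derivatives of $\phi(X,\cdot)$ at $\theta^*$ along $e_i$ and $-e_i$ is non-negative. It has mean zero by monotone convergence, so it vanishes almost surely. Hence $\phi(X,\cdot)$ is almost surely differentiable at $\theta^*$, and $g(X,\cdot)$ is continuous there \cite[Theorem 25.2 and Corollary 24.5.1]{Rock}.

Let $\|\theta-\theta^*\|\le1/(2\sqrt d)$. Among the points $\theta^*\pm e_i$, choose $\theta'$ such that $g(X,\theta)^\top(\theta'-\theta^*)\ge\|g(X,\theta)\|/\sqrt d$. Monotonicity of subgradients gives
\[
\frac{\|g(X,\theta)\|}{2\sqrt d}\le g(X,\theta)^\top(\theta'-\theta)\le g(X,\theta')^\top(\theta'-\theta)\le\frac32\max_{i,\pm}\|g(X,\theta^*\pm e_i)\| .
\]
The right side is square integrable, so dominated convergence applies.
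\end{proof}

The last lemma says that a matrix which is likely to stay positive after adding a GOE matrix cannot be small in any direction.

\begin{lemma}\label{lem:test}
Let $W$ be a GOE matrix, and let $\Psi$ be a fixed symmetric matrix with $P(\Psi+W\ge0)\ge1/2$. Then $\Psi\ge0$. Moreover, let $u$ be a unit vector, let $\cV\subseteq u^\perp$ be a subspace of dimension $k\ge1$ with orthogonal projector $P_\cV$, and let $\psi=\Tr(P_\cV\Psi)/k$. Then, for every $\rho\in(0,1)$,
\[
(1-\rho^2)\,u^\top\Psi u\ge\frac{2\rho}D\Big(k-\frac1{1-\rho^2}\Big)-\rho^2\psi-\sqrt{\frac2D}.
\]
\end{lemma}

\begin{proof}
For every unit vector $u$, the variable $u^\top Wu$ is a centered, non-degenerate Gaussian. This gives $\Psi\ge0$. The smallest eigenvalue of $\Psi+W$ is a $\sqrt{2/D}$-Lipschitz function of independent standard Gaussians, so its variance is at most $2/D$ by the Gaussian Poincar\'e inequality. It has a non-negative median. Therefore $\E[\lambda_{\min}(\Psi+W)]\ge-\sqrt{2/D}$.

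Let $W_0$ be the compression of $W$ to $\R u\oplus\cV$. Apply the Gram--Schmidt procedure to $u,W_0u,\ldots,W_0^ku$ to get an orthonormal basis $u_0=u,u_1,\ldots,u_k$. By the tridiagonal model of the GOE \cite[Theorem 2.1]{DE}, $W_0$ is tridiagonal in this basis, its diagonal entries are centered, and $\sqrt D\,u_{j-1}^\top Wu_j$ has the $\chi$ law with $k+1-j$ degrees of freedom. A $\chi$ variable has variance at most $1$, so
\[
\E[u_{j-1}^\top Wu_j]\ge\sqrt{(k-j)/D}\ge(k-j)/D,\qquad j=1,\ldots,k.
\]

Let $y=\sum_{j=1}^k(-\rho)^ju_j$. Its norm is deterministic, with $\|y\|^2\le\rho^2/(1-\rho^2)$. Its law is invariant under the orthogonal group of $\cV$. Hence
\[
\E[(u+y)^\top\Psi(u+y)]=u^\top\Psi u+\|y\|^2\psi\le u^\top\Psi u+\frac{\rho^2\psi}{1-\rho^2}.
\]
On the other hand, since $k-j<0$ for $j>k$,
\[
\E[(u+y)^\top W(u+y)]\le-\frac2D\sum_{j\ge1}\rho^{2j-1}(k-j)=-\frac{2\rho}{D(1-\rho^2)}\Big(k-\frac1{1-\rho^2}\Big).
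\]
The sum of these two expectations is at least $(1+\|y\|^2)\,\E[\lambda_{\min}(\Psi+W)]\ge-\sqrt{2/D}/(1-\rho^2)$. Rearranging proves the lemma.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:fclt}}

\emph{Almost sure convergence.} We use the form \eqref{eq:SF}. Let $\omega=1-\rho$. Then $2h_n\le\omega$, and
\begin{equation}\label{eq:SF2}
z_n-\theta_n=\frac\rho\omega(\theta_n-\bar z_n),\qquad
\bar z_n=\Big(1-\frac{2h_n}\omega\Big)\bar z_{n-1}+\frac{2h_n}\omega\theta_{n-1}.
\end{equation}
By convexity,
\begin{align*}
G(\theta_{n-1})^\top(z_{n-1}-\theta^*)&\ge F(\theta_{n-1})+\frac\rho\omega\big(F(\theta_{n-1})-F(\bar z_{n-1})\big),\\
F(\bar z_n)-F(\bar z_{n-1})&\le\frac{2h_n}\omega\big(F(\theta_{n-1})-F(\bar z_{n-1})\big).
\end{align*}
Thus $U_n=\delta^{-1}\|z_n-\theta^*\|^2+\rho F(\bar z_n)$ satisfies
\[
\E[U_n|\cF_{n-1}]\le U_{n-1}-2h_nF(\theta_{n-1})+\delta h_n^2\big(L'^2\|\theta_{n-1}-\theta^*\|^2+\sigma^2\big).
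\]
The point $\theta_{n-1}$ is a deterministic convex combination of $z_0,\ldots,z_{n-1}$. Hence $\E[\|\theta_{n-1}-\theta^*\|^2]\le\delta\max_{k<n}\E[U_k]$. Since $\sum_nh_n^2<\infty$, the sequence $\E[U_n]$ is bounded, and the last term in the display is almost surely summable. By the Robbins--Siegmund theorem \cite{RS}, $U_n$ converges and $\sum_nh_nF(\theta_{n-1})<\infty$, almost surely. In particular, $z_n$, $\theta_n$ and $u_n$ are bounded.

The martingale $\sum_nh_n\varepsilon_n$ is bounded in $L^2$, so it converges. By \eqref{eq:algo}, there is a finite random $C$ such that $\|\theta_{n'}-\theta_n\|\le C\sum_{n<k\le n'}h_k+o(1)$ as $n\to\infty$, uniformly in $n'\ge n$. Suppose that $\|\theta_n-\theta^*\|\ge2\epsilon$ infinitely often, for some $\epsilon>0$. Then $\|\theta_{k-1}-\theta^*\|\ge\epsilon$ on infinitely many disjoint blocks of indices, over each of which $\sum_kh_k$ exceeds a fixed positive number. Since $\inf_{\|\theta-\theta^*\|\ge\epsilon}F(\theta)>0$, this contradicts $\sum_nh_nF(\theta_{n-1})<\infty$. So $\theta_n\to\theta^*$. By \eqref{eq:SF2}, the sequences $\bar z_n$, $z_n$ and $u_n$ also converge to $\theta^*$.

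\medskip\noindent\emph{Linearization.} In an eigenbasis of $H$, with eigenvalues $\lambda_i$, the matrix $J$ splits into blocks
\[
J_i=\begin{pmatrix}1+a\lambda_i&-1\\ \lambda_i/\mu-1&1\end{pmatrix}.
\]
The matrix $J_i-I/2$ has trace $1+a\lambda_i>0$ and determinant $\lambda_i/\mu+a\lambda_i/2-3/4>0$. All eigenvalues of $J$ therefore have real part larger than $1/2$. By Lyapunov's theorem, there are $c>0$ and a Euclidean norm $|\cdot|$ on $\R^{2d}$ such that $|(I-h_nJ)x|^2\le(1-(1+2c)h_n)|x|^2$ for all $x$ and all large $n$.

Let $\zeta_0^\circ=0$ and $\zeta_n^\circ=(I-h_nJ)\zeta_{n-1}^\circ-h_n\Lambda g(X_n,\theta^*)$. Lemma~\ref{lem:chung} gives $\E[|\zeta_n^\circ|^2]\le Ch_n$. The difference $\chi_n=\zeta_n-\zeta_n^\circ$ satisfies
\[
\chi_n=(I-h_nJ)\chi_{n-1}-h_n\Lambda\big[G(\theta_{n-1})-H(\theta_{n-1}-\theta^*)\big]-h_n\Lambda\big[\varepsilon_n-g(X_n,\theta^*)\big],
\]
and the last bracket is conditionally centered.

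Fix a small $\gamma>0$. By Assumption~\ref{ass:local} and Lemma~\ref{lem:L2}, there is a ball around $\theta^*$ on which $\|G(\theta)-H(\theta-\theta^*)\|\le\gamma\|\theta-\theta^*\|$ and $\E[\|g(X,\theta)-g(X,\theta^*)\|^2]\le\gamma$. Fix a large $N$, and let $\mathcal A_n$ be the event that $\theta_N,\ldots,\theta_n$ all lie in this ball. For $n>N$, on $\mathcal A_{n-1}$,
\begin{equation}\label{eq:chi}
\E[|\chi_n|^2|\cF_{n-1}]\le(1-(1+c)h_n)|\chi_{n-1}|^2+C\gamma\big(h_n|\zeta_{n-1}^\circ|^2+h_n^2\big),
\end{equation}
where $C$ does not depend on $\gamma$ or $N$. By Lemma~\ref{lem:chung}, $\limsup_nh_n^{-1}\E[|\chi_n|^2\one_{\mathcal A_n}]\le C\gamma$.

Put $\Theta_k=h_k^{-2}|\chi_k|^2\one_{\mathcal A_k}$. Since $h_k^{-2}\le h_{k-1}^{-2}+2h_k^{-1}$, inequality \eqref{eq:chi} gives $\E[\Theta_k|\cF_{k-1}]\le\Theta_{k-1}+\vartheta_k$, with $\vartheta_k\ge0$ and $\limsup_k\E[\vartheta_k]\le C\gamma$. Fix $t,\epsilon>0$. Stopping when $\Theta_k$ first reaches $\epsilon n$, we obtain
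\[
\limsup_nP\Big(\max_{N\le k\le nt}\Theta_k\ge\epsilon n\Big)\le\limsup_n\frac{\E[\Theta_N]+\sum_{N<k\le nt}\E[\vartheta_k]}{\epsilon n}\le\frac{C\gamma t}\epsilon .
\]
By the first part of the proof, $P(\bigcap_{n\ge N}\mathcal A_n)\to1$ as $N\to\infty$. Letting $N\to\infty$ and then $\gamma\to0$ shows that $\max_{k\le nt}|\chi_k|/(h_k\sqrt n)\to0$ in probability. Also, $h_k^{-1}-k$ is constant and $(\zeta_k)$ is almost surely bounded. It thus suffices to prove the theorem for the linear interpolation $\hat Y^n$ of the values $\zeta_k^\circ/(h_k\sqrt n)$.

\medskip\noindent\emph{The linear process.} We have $\zeta_k^\circ/h_k-\zeta_{k-1}^\circ/h_{k-1}=(I-J)\zeta_{k-1}^\circ-\Lambda g(X_k,\theta^*)$. Hence
\[
\hat Y_t^n=(I-J)\int_0^t\sqrt n\,\zeta^\circ_{\lfloor ns\rfloor}\,\diff s+\Lambda S_t^n,
\]
where $S^n$ interpolates the partial sums of $-g(X_k,\theta^*)/\sqrt n$. By Donsker's theorem, $S^n$ converges to $\Gamma^{1/2}B$. The increment of the integral over $[s,t]$ has second moment at most $C(\sqrt t-\sqrt s)^2$, so the integral term is tight \cite[Theorem 12.3]{Bill}.

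Every limit point $(Y,\Gamma^{1/2}B)$ of $(\hat Y^n,S^n)$ satisfies $\E[|Y_t|^2]\le Ct$ and, on $(0,\infty)$,
\[
\diff Y_t=t^{-1}(I-J)Y_t\,\diff t+\Lambda\Gamma^{1/2}\diff B_t .
\]
Therefore $Y_t=(\epsilon/t)^{J-I}Y_\epsilon+\int_\epsilon^t(s/t)^{J-I}\Lambda\Gamma^{1/2}\diff B_s$ for $0<\epsilon<t$. Since $\|\epsilon^{J-I}\|_\op=o(\epsilon^{-1/2})$, the first term tends to $0$ in $L^2$ as $\epsilon\to0$. This identifies the limit. \qed

\subsection{Proof of Proposition~\ref{prop:variance}}

Work in an eigenbasis of $H$. Let $\Lambda_0=(a,1/\mu)^\top$, and let $k_i(s)$ be the first coordinate of $\lambda_is^{J_i-I}\Lambda_0$. Then $\Sigma_{ij}=\Delta_{ij}\int_0^1k_ik_j$. We have $\int_0^1s^{J_i-I}\diff s=J_i^{-1}$ and $J_i(1,1)^\top=\lambda_i\Lambda_0$, so $\int_0^1k_i=1$. Consequently,
\begin{equation}\label{eq:hadamard}
(\Sigma-\Delta)_{ij}=\Delta_{ij}\int_0^1(k_i-1)(k_j-1).
\end{equation}

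The matrix $S_i=\int_0^1s^{J_i-I}\Lambda_0\Lambda_0^\top s^{J_i^\top-I}\diff s$ is positive semi-definite and solves
\[
(J_i-I/2)S_i+S_i(J_i-I/2)^\top=\Lambda_0\Lambda_0^\top .
\]
Multiply by $P_i=\operatorname{diag}(\lambda_i,\mu)$ and take traces. This gives $2\Tr(P_i(J_i-I/2)S_i)=\lambda_ia^2+1/\mu\le2/\mu$. For $x\in\R^2$,
\[
x^\top P_i(J_i-I/2)x=a\lambda_i^2x_1^2+\frac{\lambda_i-\mu}2x_1^2+\frac\mu2(x_1-x_2)^2\ge a\lambda_i^2x_1^2 .
\]
Hence $\int_0^1k_i^2=\lambda_i^2(S_i)_{11}\le1/(a\mu)=\sqrt\kappa$, which proves the trace inequalities.

We finish as in \cite{FB}. By \eqref{eq:hadamard}, $\Sigma-\Delta$ is the entrywise product of $\Delta$ with a Gram matrix whose diagonal entries are at most $\sqrt\kappa-1$. By Schur's theorems, such a product is positive semi-definite and has operator norm at most $(\sqrt\kappa-1)\|\Delta\|_\op$ \cite[Theorem 1.4.1]{Bhatia}. \qed

\subsection{Proof of Lemma~\ref{lem:static}}

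Fix $t\le T$, omit the time index, and write $\bar W=\bar M-\nu I$. By the definition of $T$ and $r\ge1$,
\begin{equation}\label{eq:close}
\Tr(I-Q)\le r,\qquad\|\bar W\|_F^2\le Cr,\qquad|\Tr\bar W|\le Cr .
\end{equation}
Also, $M\ge\mu_0I$ has posterior probability at least $1/2$. By Proposition~\ref{prop:posterior}, Lemma~\ref{lem:test} thus applies to
\[
\Psi=Q^{-1/2}(\bar M-\mu_0I)Q^{-1/2}=Q^{-1/2}\big((2+\beta)I+\bar W\big)Q^{-1/2}.
\]

Let $\cV_0$ be spanned by the eigenvectors of $Q$ with eigenvalue at least $1/2$. Its codimension is at most $2r$. Let $S=P_{\cV_0}Q^{-1}-I$. To an eigenvalue $\lambda$ of $Q$ corresponds an eigenvalue of $S$ of modulus at most $\min(1,2(1-\lambda))$. Hence $|\Tr S|\le2r$ and $\|S\|_F^2\le2r$. With \eqref{eq:close}, this gives
\[
\Tr(P_{\cV_0}\Psi)=\Tr\big((I+S)((2+\beta)I+\bar W)\big)\le(2+\beta)D+Cr .
\]
Let $u$ be a unit vector and $\cV=\cV_0\cap u^\perp$. Its dimension is $k\ge D-3r$. Since $\Psi\ge0$, we have $\Tr(P_\cV\Psi)/k\le2+\beta+Cr/D$. Lemma~\ref{lem:test} and $D\ge C_0\kappa^2r$ now give
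\[
(1-\rho^2)\,u^\top\Psi u\ge2\rho-\rho^2(2+\beta)-\frac{Cr+2\sqrt\kappa}D-\sqrt{\frac2D}
\ge2\rho-\rho^2(2+\beta)-\frac C{\kappa\sqrt{C_0}} .
\]
Observe that $2\rho-2\rho^2=\rho(1-\rho^2)+\rho(1-\rho)^2$. Since $\beta\le(1-\rho)^2/100$ and $\rho\ge1/3$, we also have $\rho(1-\rho)^2-\rho^2\beta\ge1/(4\kappa)$. For $C_0$ large, it follows that $u^\top\Psi u\ge\rho$. As $u$ is arbitrary, $\bar M\ge\mu_0I+\rho Q$. By \eqref{eq:params2}, this proves $A\ge\kappa^{-1}I+3\iota Q$.

For the second claim, write $A=m^{-1}I+E$ with $E=\bar W+m(I-Q)$. By \eqref{eq:close}, $|\Tr E|\le Cr$ and $\|E\|_F^2\le Cr$. Two applications of the resolvent identity give
\[
A^{-1}=mI-m^2E+m^2EA^{-1}E .
\]
Since $\|A^{-1}\|_\op\le\kappa$, we obtain $|\Tr(A^{-1})-mD|\le C\kappa r$. Finally, $0\le\Tr(A^{-1}(I-Q))\le\kappa r$. \qed

\subsection{Proof of Proposition~\ref{prop:sgd}}

Let $H$ be diagonal, with $\lfloor d/2\rfloor$ entries equal to $\mu$ and the others equal to $L$. Let $b_i^2=\sigma^2H_{ii}/(Ld)$, so that $F(0)=\sigma^2/(2L)$. For a coordinate $i$ with $H_{ii}=\lambda$, put $y_k(\lambda)=(d/\sigma^2)\,\E[G(\theta_k)_i^2]$. Then
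\[
y_0(\lambda)=\lambda/L,\qquad y_k(\lambda)=(1-t_k\lambda)^2y_{k-1}(\lambda)+t_k^2\lambda^2>0 .
\]
Let $S$ be the larger of the two sums $\sum_{k<n}y_k(\lambda)$, $\lambda\in\{\mu,L\}$. Each eigenvalue has multiplicity at least $d/3$, so $\E[\cS_n]\ge\sigma^2S/3$. Choose $N<n$ with $y_N(\mu)\le S/n$, and let $\Theta=\sum_{k=1}^N|t_k|$. We will use that $2\log(1-p)\ge-3|p|$ for $|p|\le1/2$.

Let $j\le N$ be the last index with $|t_j|\mu>1/2$, or $j=0$ if there is none. Then $y_j(\mu)\ge1/\kappa$, and so
\begin{equation}\label{eq:sgd1}
S/n\ge y_N(\mu)\ge\kappa^{-1}e^{-3\mu\Theta}.
\end{equation}
Next, write $y_k=y_k(L)$ and $p=t_kL$. We claim that
\[
|p|\le\log(y_k/y_{k-1})+4y_k+y_{k-1}.
\]
If $|p|>1/2$, this follows from $|p|\le2p^2\le2y_k$ and $y_k\ge y_{k-1}/(1+y_{k-1})$. If $|p|\le1/2$, then
\[
\log\frac{y_k}{y_{k-1}}=2\log(1-p)-\log\Big(1-\frac{p^2}{y_k}\Big)\ge-3|p|+\frac{p^2}{y_k}\ge|p|-4y_k .
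\]
Summing the claim over $k\le N$ gives $L\Theta\le\log y_N+5S\le6S$. With \eqref{eq:sgd1}, we get $18S\ge\kappa\log(n/(\kappa S))$. If $S\le\sqrt n/\kappa$, this implies $S\ge\kappa\log(n)/36$. Otherwise $S>\sqrt n/\kappa\ge\kappa n^{1/6}$, and the same bound holds. \qed

\subsection{Proof of Proposition~\ref{prop:newton}}

Let $\gamma=\eta/10$ and $s=3\sigma/(\eta\gamma\mu)$. The algorithm first queries the $2d$ points $\pm se_i$. This costs at most $2d(L^2s^2+\|b\|^2)\le C\kappa^2\sigma^2d$. Let the $i$-th column of $\hat H$ be the difference of the two corresponding observations, divided by $2s$. The entries of $\hat H-H$ are independent $\mathcal N(0,\sigma^2/(2ds^2))$. A $d\times d$ standard Gaussian matrix has expected operator norm at most $2\sqrt d$ \cite[Theorem II.13]{DS}, so $\E[\|\hat H-H\|_\op]\le\sqrt2\,\sigma/s$. By Markov's inequality, the event $\mathcal A=\{\|\hat H-H\|_\op\le\gamma\mu/2\}$ has probability at least $1-\eta$. On this event, $\|H\hat H^{-1}-I\|_\op\le\gamma$.

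The algorithm then restarts from $0$ with its counter set to $j_0=\lceil1/\gamma\rceil$, and runs $\theta_j=\theta_{j-1}-\hat H^{-1}G_j/j$ for $j>j_0$. On $\mathcal A$, the quantities $y_j=\E[\|G(\theta_j)\|^2|\hat H]$ satisfy $y_{j_0}\le40\sigma^2$ and
\[
y_j\le\Big(1-\frac{1-\gamma}j\Big)^2y_{j-1}+\frac{(1+\gamma)^2\sigma^2}{j^2}.
\]
Hence $(1-3\gamma)y_{j-1}\le(j-1)y_{j-1}-jy_j+(1+\gamma)^2\sigma^2/j$. Sum over $j_0<j\le j_0+n$, and use $(1+\gamma)^2/(1-3\gamma)\le1+\eta$. \qed

\end{document}
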